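\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Pj}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Up}{\mathsf U}
\newcommand{\Dn}{\mathsf D}

\title{Sampling from multimodal distributions with warm starts:\\ High accuracy and optimal exponents by rolling back failed leaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
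\maketitle

\begin{abstract}
Lee and Santana-Gijzen showed that a mixture can be sampled in polynomial time from warm start points, provided each component keeps a share $c$ of the mass when the target is tilted towards its point. Their cost is polynomial in the inverse accuracy $1/\epsilon$ and the inverse failure probability $1/\delta$. Under their hypotheses we obtain a cost that is logarithmic in $1/\epsilon$ and polylogarithmic in $1/\delta$. Our theorem also allows spurious warm starts and uncovered modes of small mass.

Suppose there are $M$ warm starts and $L$ temperatures, the local Poincar\'e constants are at most $C_P$, adjacent temperatures have overlap $1/K$, and the coldest level can be sampled directly. Then each sample costs $\widetilde O(ML^2KC_P/c)\log(1/\epsilon)$, after a learning phase of cost $\widetilde O(ML^3KC_P/c)$. A second learning procedure makes the total cost quadratic in $L$, at the price of a larger power of $1/c$. We prove that every black-box algorithm has total cost $\widetilde\Omega(ML^2KC_P/c)$.
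\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning call for samples from a distribution $\pi$ whose density is known only up to a constant. When $\pi$ has several modes, a Markov chain with local moves explores one of them and almost never leaves it. Knowing a point near each mode, called a \emph{warm start}, removes the problem of finding the modes. The sampler must still give each mode its correct weight, and this is hard in high dimension when the modes differ in shape.

Lee and Santana-Gijzen \cite{LS25} gave the first general polynomial-time guarantee for this task. Their algorithm, Re-ALPS, tilts $\pi$ towards the warm starts along a ladder of temperatures and teleports between modes at the coldest one. A tilted distribution has a good part, in which each component is tilted towards its own warm start, and cross terms about which nothing is assumed. The cross terms can trap the chain for arbitrarily long times. The tempering chain therefore need not have a useful spectral gap, and the guarantee of \cite{LS25} asks for running time proportional to $\epsilon^{-2}$.

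We show that the traps do not prevent exponential convergence. Our sampler moves by \emph{leaps}. A leap runs simulated tempering for a random time to go down one ladder, and again to come up another. If either run ends on the wrong level, the whole leap is rolled back. The resulting chain is reversible for $\pi$, and together with local moves it has a true spectral gap.

The other difficulty is to learn the tempering weights cheaply, since the partition function of a level with traps cannot be estimated accurately. We show that a one-sided balance condition suffices, and we give two ways to reach it. The first has optimal dependence on every parameter of the lower bound except the number of temperatures. The second has optimal dependence on the number of temperatures.

\subsection{Sampling with different kinds of advice}

\paragraph{No advice.} Tempering mixes rapidly when no mode loses its weight along the ladder, as for mixtures of translates \cite{GLR18,Zho25}. See \cite{Son26,Qin26} for recent bounds of this kind. It can be exponentially slow already for two Gaussians with different covariances \cite{WSH09}.

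\paragraph{Strong advice.} For a mixture of $M$ well-mixing components, a local chain started from $\widetilde O(M/\epsilon^2)$ exact samples reaches accuracy $\epsilon$ \cite{KLV25}. Here the amount of advice grows with the accuracy.

\paragraph{Weak advice.} Cooling towards known modes and leaping between them was introduced in \cite{TMR21} and studied in a Gaussian limit in \cite{RRT22}. The closest work to ours is \cite{LS25}. We take from it the tilts, the definition of a warm start, the split into good and bad parts, and the plan of learning weights one level at a time. Later methods for weighting known modes use local density estimates \cite{Mon26} or learned transport maps \cite{CL26}. To our knowledge, Theorem 3.2 of \cite{LS25} has remained the best guarantee under its hypotheses.

\paragraph{Theoretical tools.} Using a round trip along the ladder as one move goes back to Neal's tempered transitions \cite{Nea96}. Lowering the weight of a frequently visited level is the idea behind \cite{GT95,WL01}. We compare neighboring components through their overlap, as in decomposition theorems \cite{MR02,GLR18}. Lemma \ref{l:pool} combines a Kac-type counting argument, related to one in \cite[Appendix C]{LS25}, with the spectral method for Chernoff bounds \cite{Lez98}. Our lower bound spreads a small perturbation over all temperatures, in the spirit of lower bounds for partition functions \cite{Kol18,GLY26}. A quadratic barrier for reversible simulated tempering itself is noted in \cite{Zho25}.

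\subsection{Problem statement and assumptions}

Let $\tilde\pi=Z\pi$ be the unnormalized target on a space $\Omega$. Each warm start $x_k$, $k\in[M]$, gives a \emph{ladder} of finite measures
\[
\mu_{l,k}(x)=\tilde\pi(x)\,q_{\beta_l}(x-x_k),\qquad 1\le l\le L,\qquad \mu_{L,k}=\tilde\pi .
\]
Our upper bounds do not use the form of $\mu_{l,k}$ for $l<L$. The ladders are joined at a \emph{root}. This consists of a finite measure $\mu_0$, a distribution $\nu$, and teleportation bijections $\iota_k$. We set $\mu_{0,k}=(\iota_k)_\#\mu_0$. In $\mathbb R^d$ one may take for $\mu_0=\nu$ a narrow centered Gaussian, with $\iota_k(y)=y+x_k$.

Each $\mu_{l,k}$ comes with a reversible Markov kernel $P_{l,k}$, whose unnormalized Dirichlet form is $\cE_{l,k}(f)=\langle f,(I-P_{l,k})f\rangle_{\mu_{l,k}}$. The top kernel $P_L$ and its form $\cE_L$ are shared by all ladders. The \emph{cost} of an algorithm is the number of density evaluations, kernel steps, teleportations and draws from $\nu$ that it uses.

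\begin{problem}
With these operations, produce a point whose law is within total variation distance $\epsilon$ of $\pi$.
\end{problem}

\begin{assumption}\label{a:main}
There is a set $S\subseteq[M]$ of \emph{useful} ladders. For $k\in S$ and $0\le l\le L$ there is a \emph{good part} $z_{l,k}\gamma_{l,k}\le\mu_{l,k}$, where $z_{l,k}>0$ and $\gamma_{l,k}$ is a probability measure. These satisfy the following, where $|\mu|$ denotes total mass.
\begin{enumerate}
\item (Mixture) With $\pi_k=\gamma_{L,k}$ and $\alpha_k=z_{L,k}/Z$, we have $\sum_{k\in S}\alpha_k\pi_k\le\pi$ and $\sum_{k\in S}\alpha_k\ge1-\eta$, where $0\le\eta\le1/2$.
\item (Warm starts) $z_{l,k}\ge c|\mu_{l,k}|$ for $l\ge1$. At the root, $\gamma_{0,k}=(\iota_k)_\#\nu$ and $z_{0,k}=c_0|\mu_0|$.
\item (Local mixing) For all $f$, $z_{l,k}\Var_{\gamma_{l,k}}f\le C_P\cE_{l,k}(f)$. At the top, $\sum_{k\in S}z_{L,k}\Var_{\pi_k}f\le C_P\cE_L(f)$.
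\item (Overlap) $|\gamma_{l,k}\wedge\gamma_{l+1,k}|\ge1/K$ for $0\le l<L$.
\end{enumerate}
\end{assumption}

The algorithm knows $c,c_0\in(0,1]$ and $K,C_P\ge1$. It does not know $S$ or the good parts. The constant $c$ is the tilt constant $c_{tilt}$ of \cite{LS25}. If the root can be sampled directly, so that $\mu_0=\nu$, then $c_0=1$.

We show in Appendix \ref{s:settings} that the hypotheses of \cite{LS25} imply Assumption \ref{a:main}. Ours is weaker in three ways. Overlap of the good parts replaces $\chi^2$ closeness of both the good parts and the full tilts. Ladders outside $S$ are arbitrary. A mass $\eta$ of the target is also arbitrary. The last two relaxations were asked for in \cite[Section 5]{LS25}.

\subsection{Organization of paper}

Section \ref{s:alg} presents the algorithm, Section \ref{s:main} states the results, and Section \ref{s:details} gives the subroutines. Appendix \ref{s:runs} proves the basic estimate for runs of random length. Appendices \ref{s:learn}, \ref{s:gap} and \ref{s:fast} treat the weights, the spectral gap, and the second learning procedure. Appendix \ref{s:proof} combines them. Appendix \ref{s:settings} verifies the assumption in two settings, and Appendix \ref{s:lower} proves the lower bound.

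\subsection{Notation}

We use one symbol for a measure and its density, and write $\mu(f)=\int f\,d\mu$. The index $k$ is dropped when a ladder is fixed. A \emph{$T$-run} of a Markov chain is a trajectory $X_0,\dots,X_\tau$, where $\tau$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $T$. We write $C_*$ for a sufficiently large absolute constant. For $\epsilon,\delta\in(0,1/2)$ we set
\[
\mathcal T=\frac{ML^2KC_P}{c\,c_0^2},\qquad \Lambda=\log\frac{2MLKC_P}{c\,c_0\,\delta}.
\]

\section{The Rollback Algorithm}\label{s:alg}

\subsection{Weight Estimation \& One-Sided Balance}

We run a separate simulated tempering chain on each ladder, with weight $w_l$ on level $l$. The weights must be large enough for the good parts to connect the root to the top. They must also be small enough that a run is unlikely to end in a trap.

\begin{definition}
Let $T_\omega=2^{18}(L+1)KC_P/(\omega c_0)$. Weights $w_0=1,w_1,\dots,w_L$ on a useful ladder are \emph{$\omega$-balanced} if $w_lz_l\ge\omega z_0$ for all $l$, and a $T_\omega$-run started from $\gamma_0$ on level $0$ ends on level $0$ with probability at least $1/2$.
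\end{definition}

The definition imposes no separate bound on the stationary mass $w_l|\mu_l|$ of a level. Mass that a run does not reach is harmless. This is what keeps the cost linear in $1/c$.

\subsection{Main Algorithm}

\begin{algorithm}[Leap-point sampler with rollback]\label{alg:main}\leavevmode

\emph{Learning phase.} For each ladder, run Algorithm \ref{alg:weights} or the procedure of Appendix \ref{s:fast}, and then Algorithm \ref{alg:slow}. This fixes $T=T_\omega$. Each ladder is either discarded or retained. A retained ladder $k$ has a reversible chain that gives weight $1$ to level $0$ and a known weight $\bar w_k$ to level $L$. These chains define two moves.
\begin{itemize}
\item A \emph{descent} from $x$ picks $k\in[M]$ uniformly and, if $k$ is retained, makes a $T$-run from $(L,x)$. It succeeds with result $y$ if the run ends at $(0,\iota_ky)$.
\item An \emph{ascent} from $y$ picks a retained $k$ with probability proportional to $1/\bar w_k$ and makes a $T$-run from $(0,\iota_ky)$. It succeeds with result $x$ if the run ends at $(L,x)$.
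\end{itemize}

\emph{Sampling phase.} Attempt ascents from fresh draws of $\nu$ until one succeeds, and let $x$ be its result. Repeat the following $\lceil 2^{18}(M/c_0)\log(2^{12}M/(c_0\epsilon^2))\rceil$ times, and return $x$.
\begin{itemize}
\item With probability $1/2$, \emph{leap}: attempt a descent from $x$ and then an ascent from its result. If both succeed, move to the final result. Otherwise keep $x$.
\item With probability $1/2$, replace $x$ by the endpoint of a $C_P$-run of $P_L$ from $x$.
\end{itemize}
Either phase is stopped, with arbitrary output, if it exceeds its cost bound in Theorem \ref{t:main}.
\end{algorithm}

\section{Main Result}\label{s:main}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:main} hold. With probability at least $1-\delta$ over the learning phase of Algorithm \ref{alg:main}, executions of the sampling phase return independent points whose law $\hat\pi$ satisfies
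\[
\operatorname{TV}(\hat\pi,\pi)\le\epsilon+2^9M\sqrt\eta/c_0 .
\]
The following cost bounds hold on every execution.
\begin{enumerate}
\item[(a)] With Algorithm \ref{alg:weights}, learning costs $O(L\,\mathcal T\Lambda^3)$ and each sample costs $O\big(\mathcal T\Lambda\log\frac{M}{c_0\epsilon}\big)$.
\item[(b)] Suppose each $|\mu_{l,k}|$ is known up to a factor $2^H$, where $H\ge1$. With the procedure of Appendix \ref{s:fast}, learning costs $\mathcal T\cdot\big(\frac{\Lambda+\log H}{c\,c_0}\big)^{O(1)}$, and each sample costs at most this bound times $\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:source}
Assume the hypotheses of \cite[Theorem 3.2]{LS25}, recalled in Appendix \ref{s:source}, with reversible local processes and unit cost per unit of simulated time. Then, with probability $1-\delta$, a learning phase of cost $\mathsf p\,C_PL^3\log^3(LC_P/\delta)$ yields a sampler with total variation error $\epsilon$ and cost
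\[
\mathsf p\,C_PL^2\log(LC_P/\delta)\log(1/\epsilon)
\]
per sample. Here $\mathsf p=\operatorname{poly}(M,K_\chi,U,1/c_{tilt})$.
\end{corollary}

For comparison, the parameters in \cite[Appendix E]{LS25} use at least order $L^4/\delta$ learning runs, each of length at least order $L^{13}$, and a final run of length proportional to $\epsilon^{-2}$. All the local processes named in that paper are reversible.

\begin{theorem}[Lower bound]\label{t:lower}
Let $M\ge4$ be even, $L\ge1+\log_2(9M)$, $K\ge8$, $C_P\ge1$ and $c\le1/(20M)$. Suppose the output of an algorithm is within total variation distance $1/10$ of $\pi$ on every instance of Assumption \ref{a:main} with these parameters and with $c_0=1$, $\eta=0$, $S=[M]$. Then its worst-case total cost is
\[
\Omega\Big(\frac{ML^2KC_P}{c\,\log^2M}\Big).
\]
\end{theorem}

So for $c_0=1$ and constant accuracy, part (a) is optimal up to logarithms and one factor of $L$. Part (b) is optimal up to logarithms for fixed $M$ and $c$.

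As an example, Gaussian tilts give a discrete-time algorithm that uses only density values.

\begin{proposition}[Tempering by Gaussians]\label{p:gauss}
Let $\tilde\pi=\sum_{k=1}^Me^{-f_k}$ on $\mathbb R^d$, where $f_k\in C^2$, $I\preceq\nabla^2f_k\preceq\kappa I$ and $\|\nabla f_k(x_k)\|^2\le d$. Let $q_\beta(x)=e^{-\beta\|x\|^2/2}$, and suppose
\[
\int e^{-f_k(x)}q_\beta(x-x_k)\,dx\ge c\int\tilde\pi(x)\, q_\beta(x-x_k)\,dx\qquad\text{for all $k$ and all $\beta\ge0$.}
\]
Then learning takes $\widetilde O(M\kappa d^{5/2}/c)$ evaluations of $\tilde\pi$, and each $\epsilon$-accurate sample takes $\widetilde O(M\kappa d^2/c)\log(1/\epsilon)$.
\end{proposition}

\subsection{Proof Overview}

\begin{enumerate}
\item \textbf{Connecting the good parts.} The endpoint of a $T$-run is described by a resolvent, which defines an inner product on measures. For balanced weights, all large pieces of the good parts are close in the associated norm. Hence there is substantial flow between any two of them (Lemma \ref{l:green}).
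\item \textbf{Learning the weights.} We lower the weight of a level whenever a run ends there. A level of small stationary mass is rarely the endpoint, so no weight is lowered too far. This also bounds the number of runs (Proposition \ref{p:weights}).
\item \textbf{Obtaining a spectral gap.} A leap is a descent followed by its adjoint. The flow bound, applied to level sets at medians, shows that leaps control the differences between components (Proposition \ref{p:gap}).
\item \textbf{Reaching quadratic cost.} To avoid returning to the root for every new level, we recurse on windows of levels. We cannot tell whether a starting point is good, so we keep a short list of candidate weights. A single trajectory provides starting points that work for every possible list (Lemma \ref{l:pool}).
\end{enumerate}

\section{Algorithmic Details}\label{s:details}

\subsection{Simulated tempering on one ladder}

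For levels $a\le b$ and weights $w_l>0$, the \emph{tempering chain} \cite{MP92} on $\{a,\dots,b\}\times\Omega$ moves from $(l,x)$ as follows. With probability $1/3$ it applies $P_l$ to $x$. With probability $1/3$ each, it proposes $l'=l\pm1$ and accepts with probability $1\wedge\frac{w_{l'}\mu_{l'}(x)}{w_l\mu_l(x)}$. Proposals outside $[a,b]$ are rejected. The chain is reversible for the measure $m$ that equals $w_l\mu_l$ on level $l$. Its Dirichlet form at $F=(F_l)$ is
\begin{equation}\label{e:form}
\cE(F)=\frac13\sum_{l=a}^bw_l\cE_l(F_l)+\frac13\sum_{l=a}^{b-1}e_l,\qquad
e_l=\int(F_{l+1}-F_l)^2\,d(w_l\mu_l\wedge w_{l+1}\mu_{l+1}).
\end{equation}

To \emph{slow the top by $2^j$} means that on level $L$ the chain takes its usual step with probability $2^{-j}$ and otherwise stays put. This multiplies $m$ by $2^j$ on level $L$ and leaves $\cE$ unchanged.

\subsection{Algorithm Components}

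A \emph{batch} consists of $r=\lceil C_*\Lambda/c_0\rceil$ independent $T$-runs from $\gamma_0$ on level $0$. We write $p_l$ for the probability that such a run ends on level $l$, and $\hat p_l$ for the fraction of the batch that does.

\begin{algorithm}[Weights for one ladder]\label{alg:weights}
Set $n=\lceil C_*L\Lambda\rceil$, $\omega=c/(e^4n)$, $T=T_\omega$ and $\Phi=16Mnr(T+1)/\delta$. Start with $b=0$ and $w_0=1$. At most $n$ times, run a batch on levels $[0,b]$ and apply the first rule that fits.
\begin{enumerate}
\item If $\hat p_0<3/4$, multiply $w_l$ by $e^{-\hat p_l}$ for $1\le l\le b$.
\item If $b=L$, return the weights.
\item Let $Y$ be the largest value of $\mu_{b+1}(x)/(w_b\mu_b(x))$ over the states $(b,x)$ visited by the batch, or $0$ if there is none. If $Y=0$, discard the ladder. Otherwise set $w_{b+1}=\Phi/Y$ and increase $b$ by one.
\end{enumerate}
If no weights have been returned after $n$ batches, discard the ladder.
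\end{algorithm}

\begin{algorithm}[Slowing the top]\label{alg:slow}
For $j=0,1,\dots,\lceil\log_2(16/(\omega c_0))\rceil$, run a batch with the top slowed by $2^j$. At the first $j$ with $\hat p_L\ge3/16$, retain this chain and set $\bar w=2^jw_L$. If there is no such $j$, discard the ladder.
\end{algorithm}

\section{Conclusion and Further Work}

Warm starts in the sense of \cite{LS25} suffice for high-accuracy sampling, even when the intermediate distributions contain traps. For a root that can be sampled directly, the total cost lies between $\mathcal T$ and $\mathcal T\min\{L,c^{-O(1)}\}$, up to logarithms. We have not closed this gap, and the exponent of $1/c$ in part (b) is large. It is open whether one learning procedure has cost $\widetilde O(\mathcal T)$.

\paragraph{Scope of the lower bound.} Theorem \ref{t:lower} treats the kernels as black boxes. Its instances are tilted mixtures with a decomposable family of kernels, but they do not satisfy the $\chi^2$ conditions of \cite{LS25}. Faster algorithms may exist under those conditions or in the setting of Proposition \ref{p:gauss}. We make no optimality claim for the dependence on $c_0$ or $\eta$.

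\begin{thebibliography}{ALPW24}
\bibitem[ALPW24]{ALPW24} C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 2024. arXiv:2211.08959.
\bibitem[BGL14]{BGL14} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[CL26]{CL26} H. Chen, S. Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605.
\bibitem[GLR18]{GLR18} R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.
\bibitem[GLY+26]{GLY26} H. Guo, H. Liu, X. Yang, Y. Yin, Y. Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337.
\bibitem[GT95]{GT95} C. J. Geyer, E. A. Thompson. Annealing Markov chain Monte Carlo with applications to ancestral inference. \emph{J. Amer. Statist. Assoc.}, 1995.
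\bibitem[KLV25]{KLV25} F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. \emph{COLT}, 2025.
\bibitem[Kol18]{Kol18} V. Kolmogorov. A faster approximation algorithm for the Gibbs partition function. \emph{COLT}, 2018.
\bibitem[Lez98]{Lez98} P. Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 1998.
\bibitem[LS25]{LS25} H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts: Non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977.
\bibitem[Mon26]{Mon26} P. Monmarch\'e. General-purpose post-sampling reweighting method for multimodal target measures. arXiv:2602.12027.
\bibitem[MP92]{MP92} E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 1992.
\bibitem[MR02]{MR02} N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.}, 2002.
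\bibitem[Nea96]{Nea96} R. M. Neal. Sampling from multimodal distributions using tempered transitions. \emph{Stat. Comput.}, 1996.
\bibitem[Qin26]{Qin26} Q. Qin. Decomposition bounds for MCMC with mixture targets: Multimodality and heavy-tailedness. arXiv:2611.20513.
\bibitem[RRT22]{RRT22} G. O. Roberts, J. S. Rosenthal, N. G. Tawn. Skew Brownian motion and complexity of the ALPS algorithm. \emph{J. Appl. Probab.}, 2022.
\bibitem[Son26]{Son26} S. Son. Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.
\bibitem[TMR21]{TMR21} N. G. Tawn, M. T. Moores, G. O. Roberts. Annealed leap-point sampler for multimodal target distributions. Preprint, 2021.
\bibitem[WL01]{WL01} F. Wang, D. P. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.}, 2001.
\bibitem[WSH09]{WSH09} D. B. Woodard, S. C. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. \emph{Electron. J. Probab.}, 2009.
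\bibitem[Zho25]{Zho25} Q. Zhou. Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.
\end{thebibliography}

\appendix

\section{Runs of Geometric Length}\label{s:runs}

Let $P$ be reversible for a finite measure $m$, with Dirichlet form $\cE$. Norms are in $L^2(m)$, and $\dot\xi=d\xi/dm$. The endpoint of a $T$-run has kernel $R=(I+T(I-P))^{-1}$, which is a self-adjoint, positive definite Markov operator. If $X_0\sim\xi$, the endpoint has density $u=R\dot\xi$ with respect to $m$. Since $\Pj(\tau\ge t)=(T+1)\Pj(\tau=t)$,
\begin{equation}\label{e:occ}
\E\sum_{t=0}^\tau\phi(X_t)=(T+1)\int\phi\, u\,dm,\qquad\text{and $u\le1$ if $\xi\le m$.}
\end{equation}
Completing the square gives $\langle f,(I-R)f\rangle=\min_F\{\|f-F\|^2+T\cE(F)\}$, with minimizer $F=Rf$. Comparing with $F=0$ and $F=f$,
\begin{equation}\label{e:smooth}
T\cE(Rf)\le\|f\|^2,\qquad\|f-Rf\|^2\le T\cE(f).
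\end{equation}
If $V$ is a nonnegative quadratic form with $V\le\|\cdot\|^2$ and $V\le C\cE$, then $V(f)\le2V(f-Rf)+2V(Rf)$ gives
\begin{equation}\label{e:res}
V(f)\le2\max\{1,C/T\}\,\langle f,(I-R)f\rangle .
\end{equation}

Define $\|F\|_T^2=\|F\|^2+T\cE(F)=\langle F,R^{-1}F\rangle$. For signed measures with bounded densities, define the inner product $G(\lambda,\lambda')=\langle\dot\lambda,R\dot\lambda'\rangle$. Its norm is the dual norm $\|\lambda\|_*=\sup_F\lambda(F)/\|F\|_T$.

Now take the tempering chain on levels $[a,b]$ of a useful ladder, with $w_a=1$. The top may be slowed if $a<b=L$. Multiplying all the $\mu_l$ by one constant does not change the chain, so we normalize $z_a=1$. We regard $\gamma_l$ as a measure on level $l$ and put $s=\|\gamma_a\|_*^2$. Call a probability measure $\lambda$ \emph{close} if $\|\lambda-\gamma_a\|_*^2\le s/25$.

\begin{lemma}\label{l:green}
Suppose $w_lz_l\ge\omega$ for all $l\in[a,b]$ and $T\ge2^{13}(b-a+1)KC_P/(\omega s)$.
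\begin{enumerate}
\item[(i)] Every probability measure $\lambda\le32K\gamma_l$ on a level $l\in[a,b]$ is close.
\item[(ii)] If $\lambda$ and $\lambda'$ are close, then $s/2\le G(\lambda,\lambda')\le2s$.
\item[(iii)] Let $\xi\le m$ and $\lambda$ be close, and let $N=\frac1{T+1}\sum_{t\le\tau}\dot\lambda(X_t)$ for a $T$-run from $\xi$. Then $\Pj(N\ge s/4)\ge s/64$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For probability measures $\sigma\le A\gamma$, Jensen's inequality gives
\begin{equation}\label{e:mean}
(\sigma(f)-\gamma(f))^2\le A\Var_\gamma f .
\end{equation}
Let $\sigma_j$ be the normalization of $\gamma_j\wedge\gamma_{j+1}$. It is at most $K\gamma_j$, at most $K\gamma_{j+1}$, and at most $\frac K\omega(w_j\mu_j\wedge w_{j+1}\mu_{j+1})$. Write $\lambda(F_l)-\gamma_a(F_a)$ as the sum of $(\lambda-\gamma_l)(F_l)$ and, for $a\le j<l$, the three terms
\[
(\gamma_{j+1}-\sigma_j)(F_{j+1}),\qquad\sigma_j(F_{j+1}-F_j),\qquad(\sigma_j-\gamma_j)(F_j).
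\]
Local mixing gives $\Var_{\gamma_j}F_j\le C_Pw_j\cE_j(F_j)/\omega$. By \eqref{e:mean} and \eqref{e:form}, the squares of all the terms therefore sum to at most
\[
33K\sum_j\Var_{\gamma_j}F_j+\frac K\omega\sum_je_j\le\frac{99KC_P}{\omega}\cE(F).
\]
There are at most $3(b-a+1)$ terms. By Cauchy--Schwarz, $(\lambda(F)-\gamma_a(F))^2\le\frac{297}{2^{13}}sT\cE(F)\le\frac s{25}\|F\|_T^2$.

(ii) Expanding around $\gamma_a$ gives $|G(\lambda,\lambda')-s|\le(\frac25+\frac1{25})s$.

(iii) By \eqref{e:occ}, $\E N=G(\xi,\lambda)\ge s/2$. Expand $N^2$ over pairs of times and use that $\tau$ is memoryless. With $u=R\dot\xi\le1$, this gives
\[
\E N^2\le2\int u\,\dot\lambda\,R\dot\lambda\,dm\le2G(\lambda,\lambda)\le4s .
\]
The Paley--Zygmund inequality yields $\Pj(N\ge\frac12\E N)\ge\frac14\cdot\frac{s^2/4}{4s}=\frac s{64}$.
\end{proof}

The next lemma lets an algorithm check that $s$ is large.

\begin{lemma}\label{l:s}
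If $a=0$, then $s\ge c_0p_0^2$.
\end{lemma}

\begin{proof}
Let $u=R\dot\gamma_0$. Then $s=\|u\|_T^2\ge\mu_0(u_0^2)\ge\mu_0(u_0)^2/|\mu_0|=c_0p_0^2$.
\end{proof}

\begin{lemma}\label{l:overlap}
For $l<L$ there is a set $O_l$ with $\gamma_l(O_l)\ge\frac1{2K}$ on which $\frac{\mu_{l+1}}{\mu_l}\ge\frac{z_{l+1}}{16K^2|\mu_l|}$.
\end{lemma}

\begin{proof}
The set $\{\gamma_{l+1}\ge\gamma_l/(4K)\}$ has $\gamma_l$-measure at least $\frac3{4K}$, because its complement contributes at most $\frac1{4K}$ to the overlap. The set $\{\mu_l/|\mu_l|>4K\gamma_l\}$ has $\gamma_l$-measure at most $\frac1{4K}$. Let $O_l$ be the first set minus the second, restricted to $\{\gamma_l>0\}$. The bound follows from $\mu_{l+1}\ge z_{l+1}\gamma_{l+1}$.
\end{proof}

\section{Estimating the Weights}\label{s:learn}

In this appendix and the next we normalize $z_0=1$, so that $\nu\le\mu_0$ and $|\mu_0|=1/c_0$. With $T=T_\omega$, the condition on $T$ in Lemma \ref{l:green} holds whenever $s\ge c_0/32$.

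\begin{proposition}\label{p:weights}
On a useful ladder, Algorithm \ref{alg:weights} returns $\omega$-balanced weights with probability at least $1-\delta/(8M)$.
\end{proposition}

\begin{proof}
Consider four events. The probability estimates for a batch are conditional on all earlier batches.
\begin{enumerate}
\item[(E1)] Every batch has $|\hat p_0-p_0|\le1/4$. By Hoeffding's inequality a batch violates this with probability at most $2e^{-r/8}$.
\item[(E2)] Every batch with $b<L$ has $Y\le\Phi|\mu_{b+1}|$. Bounding the maximum by the sum and using \eqref{e:occ} gives $\E Y\le r(T+1)|\mu_{b+1}|$. So a batch violates this with probability at most $\delta/(16Mn)$.
\item[(E3)] For each $l\ge1$, fewer than $3r$ runs end on level $l$ during batches that begin with $w_l|\mu_l|\le1/n$. By \eqref{e:occ}, each such run ends there with conditional probability at most $1/n$. There are at most $nr$ runs, so the count $N$ has $\E e^N\le e^{(e-1)r}$. Thus a level violates this with probability at most $e^{-r}$.
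\item[(E4)] Every batch with $b<L$, $p_0\ge1/2$ and $\min_{l\le b}w_lz_l\ge\omega$ visits $\{b\}\times O_b$. In such a batch $s\ge c_0/4$ by Lemma \ref{l:s}. Lemma \ref{l:green} applies with $\xi=\gamma_0$ and $\lambda=\gamma_b(\cdot\mid O_b)\le2K\gamma_b$. So a batch violates this with probability at most $e^{-rc_0/256}$.
\end{enumerate}
For large $C_*$, all four hold with probability at least $1-\delta/(8M)$. Assume that they do.

\emph{No weight becomes too small.} By (E2), each new weight starts with $w_l|\mu_l|\ge1$. One batch lowers it by a factor of at most $e$. Once $w_l|\mu_l|\le1/n$, all later batches together lower it by a factor of at most $e^3$, by (E3). Hence at all times
\begin{equation}\label{e:safe}
w_l|\mu_l|\ge\frac1{e^4n},\qquad w_lz_l\ge\omega .
\end{equation}

\emph{No weight starts too large.} When rule 3 is applied, $p_0\ge1/2$ by (E1). Lemma \ref{l:green} then gives $1\ge p_b\ge w_bz_bG(\gamma_0,\gamma_b)\ge w_bz_bc_0/8$. So $w_b|\mu_b|\le8/(cc_0)$, a bound that also holds for $b=0$. By (E4) and Lemma \ref{l:overlap}, $Y\ge c|\mu_{b+1}|/(16K^2w_b|\mu_b|)>0$. Therefore the new weight satisfies
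\[
w_{b+1}|\mu_{b+1}|\le\Phi':=128K^2\Phi/(c^2c_0).
\]

\emph{Termination.} Each use of rule 1 lowers $\sum_l\log w_l$ by more than $1/4$. Each $\log w_l$ can fall by at most $\log(e^4n\Phi')=O(\Lambda+\log C_*)$ in total. The number of batches is thus at most $L+1+4L\log(e^4n\Phi')$, which is less than $n$ for large $C_*$. So the algorithm stops by rule 2. Its output is $\omega$-balanced by (E1) and \eqref{e:safe}.
\end{proof}

\begin{lemma}\label{l:slow}
With probability at least $1-\delta/(8M)$, Algorithm \ref{alg:slow} has the following properties. If it retains a ladder, useful or not, the retained chain has $p_L\ge1/8$. If the ladder is useful and its weights are $\omega$-balanced, it is retained and the retained chain has $s\ge c_0/32$.
\end{lemma}

\begin{proof}
Both learning procedures have $\log(1/\omega)=O(\Lambda)$, so there are $O(\Lambda)$ batches. With the stated probability, all of them have $|\hat p_L-p_L|\le1/16$. This gives the first claim.

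For the second, suppose $j$ is rejected, so that $p_L\le1/4$. Couple the slowed run to the original one by inserting holding steps on level $L$, each with its own chance of ending the run. If the slowed run ends below level $L$, the original run ends in the same state. So slowing does not increase $p_1+\dots+p_{L-1}$, which is at most $1/2$. Hence $p_0\ge1/4$, and $s\ge c_0/16$ by Lemma \ref{l:s}. By Lemma \ref{l:green},
\[
1/4\ge p_L\ge2^jw_Lz_LG(\gamma_0,\gamma_L)\ge2^j\omega c_0/32 .
\]
Thus the last value of $j$ cannot be rejected.

If the accepted value is $j=0$, then $s\ge c_0/4$. Otherwise $j-1$ was rejected. Passing from $j-1$ to $j$ at most doubles $\|F\|_T^2$, so it at most halves $s$.
\end{proof}

\section{Spectral Gap of the Leap Chain}\label{s:gap}

Throughout this appendix, assume that every useful ladder has $\omega$-balanced weights and that the conclusions of Lemma \ref{l:slow} hold for all ladders.

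For a retained ladder $k$, let $\Dn_k(x,dy)$ and $\Up_k(y,dx)$ be the sub-probability kernels of a successful descent and ascent on it. Put $\theta_k=1/(Z\bar w_k)$ and $\Theta=\sum_k\theta_k$. Reversibility of a $T$-run gives $\pi(dx)\Dn_k(x,dy)=\theta_k\mu_0(dy)\Up_k(y,dx)$. The moves of Algorithm \ref{alg:main} have kernels $\Dn=\frac1M\sum_k\Dn_k$ and $\Up=\frac1\Theta\sum_k\theta_k\Up_k$, so
\begin{equation}\label{e:adjoint}
\pi(dx)\Dn(x,dy)=\frac\Theta M\,\mu_0(dy)\Up(y,dx).
\end{equation}
Every retained chain has $p_L\ge1/8$, and hence $\int\Up(y,\Omega)\,\nu(dy)\ge1/8$.

\begin{lemma}\label{l:flow}
If $k\in S$, $\pi_k(A)\ge1/2$ and $\nu(B)\ge1/32$, then
\[
\theta_k\int_B\Up_k(y,A)\,\nu(dy)\ge\frac{c_0}{64}\,\alpha_k\,\pi_k(A)\,\nu(B).
\]
\end{lemma}

\begin{proof}
Let $\lambda=(\iota_k)_\#\nu(\cdot\mid B)$ on level $0$ and $\lambda'=\pi_k(\cdot\mid A)$ on level $L$. Both are close by Lemma \ref{l:green}(i). On level $L$ we have $\theta_km=\pi\ge\alpha_k\pi_k$. So the left side equals $\nu(B)\int_AR\dot\lambda(L,x)\,\pi(dx)$, which is at least $\nu(B)\alpha_k\pi_k(A)G(\lambda,\lambda')$. Finally $G(\lambda,\lambda')\ge s/2\ge c_0/64$.
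\end{proof}

Let $Q=\frac12(Q_1+Q_2)$ be one iteration of the sampling phase, where $Q_1$ is the leap and $Q_2$ is the local run. Their Dirichlet forms are taken with respect to $\pi$.

\begin{proposition}\label{p:gap}
The kernel $Q$ is $\pi$-reversible and positive semidefinite. For every bounded $f$,
\[
\Var_\pi f\le\frac{2^{18}M}{c_0}\cE_Q(f)+\eta\,(\sup f-\inf f)^2 .
\]
In particular, $Q$ has spectral gap at least $2^{-18}c_0/M$ when $\eta=0$.
\end{proposition}

\begin{proof}
By \eqref{e:adjoint}, the flow of successful leaps from $x$ to $x'$ is $\frac\Theta M\int\mu_0(dy)\Up(y,dx)\Up(y,dx')$. This is symmetric and positive semidefinite. Rolling back adds a nonnegative diagonal term. The kernel $Q_2$ is a resolvent. This proves the first claim.

Let $B_0=\{y:\Up(y,\Omega)\ge1/16\}$, so that $\nu(B_0)\ge1/16$. Let $\bar f(y)$ be the mean of $f$ under the normalization of $\Up(y,\cdot)$. Then
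\begin{align}
\cE_{Q_1}(f)&=\frac\Theta M\int\mu_0(dy)\,\Up(y,\Omega)\int\Up(y,dx)\,(f(x)-\bar f(y))^2\notag\\
&\ge\frac1{16M}\sum_{k\in S}\theta_k\int_{B_0}\nu(dy)\int\Up_k(y,dx)\,(f(x)-\bar f(y))^2.\label{e:leap}
\end{align}
Let $t$ be a median of $\bar f$ under $\nu(\cdot\mid B_0)$, and let $t_k$ be a median of $f$ under $\pi_k$. If $t_k\ge t$, take $A=\{f\ge t_k\}$ and $B=B_0\cap\{\bar f\le t\}$. Otherwise reverse both inequalities. Then $\pi_k(A)\ge1/2$, $\nu(B)\ge1/32$, and $|f(x)-\bar f(y)|\ge|t_k-t|$ on $A\times B$. Lemma \ref{l:flow} and \eqref{e:leap} give
\[
\cE_{Q_1}(f)\ge\frac{c_0}{2^{16}M}\sum_{k\in S}\alpha_k(t_k-t)^2 .
\]

Let $V(f)=\sum_{k\in S}\alpha_k\Var_{\pi_k}f$. Local mixing at the top and \eqref{e:res} give $V(f)\le2\cE_{Q_2}(f)$. A median lies within one standard deviation of the mean, so $\pi_k((f-t_k)^2)\le2\Var_{\pi_k}f$. Therefore
\[
\sum_{k\in S}\alpha_k\pi_k((f-t)^2)\le4V(f)+2\sum_{k\in S}\alpha_k(t_k-t)^2\le\frac{2^{18}M}{c_0}\cE_Q(f).
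\]
The rest of $\pi$ has mass at most $\eta$, and $\inf f\le t\le\sup f$. The claim follows from $\Var_\pi f\le\pi((f-t)^2)$.
\end{proof}

\begin{lemma}\label{l:mix}
If it is not stopped early, the sampling phase returns a point whose law is within $\epsilon/4+2^9M\sqrt\eta/c_0$ of $\pi$ in total variation.
\end{lemma}

\begin{proof}
Lemma \ref{l:flow}, with $A$ and $B$ the whole space, gives $\theta_k\ge c_0\alpha_k/64$ for $k\in S$. So $\Theta\ge c_0/128$. By \eqref{e:adjoint}, $\nu\Up\le\mu_0\Up\le(M/\Theta)\pi$. The first successful ascent has law $\nu\Up/|\nu\Up|$, with $|\nu\Up|\ge1/8$. Its density $f_0$ with respect to $\pi$ is therefore at most $W=2^{10}M/c_0$.

The density after $i$ iterations is $f_i=Q^if_0\in[0,W]$. Put $\rho=2^{-18}c_0/M$. Since $Q^2\preceq Q$, Proposition \ref{p:gap} gives
\[
\Var_\pi f_{i+1}\le\Var_\pi f_i-\cE_Q(f_i)\le(1-\rho)\Var_\pi f_i+\rho\eta W^2 .
\]
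Thus $\Var_\pi f_i\le e^{-\rho i}W+\eta W^2$, and at the last iteration the first term is at most $\epsilon^2/4$. The total variation distance is at most $\frac12(\Var_\pi f_i)^{1/2}$.
\end{proof}

\section{Estimating the Weights in Quadratic Time}\label{s:fast}

In this appendix we replace $c$ by $\min\{c,c_0\}$ and $\Lambda$ by $\Lambda+\log H$. We divide each $\mu_l$ by the known estimate of its mass, a change that the final weights absorb. After enlarging $H$ to an integer of size $O(H+\log(1/c))$, all ratios $z_l/z_{l'}$ lie in $[2^{-H},2^H]$. To \emph{clip} a number is to project it onto this interval. Correctness claims concern a useful ladder, and the cost bounds hold for every ladder. Set
\[
p=\frac c{128},\qquad\Gamma=\frac{32}{cp},\qquad p'=\frac{cp}{16\Gamma},\qquad J=\Big\lceil\frac{C_*\Lambda}{pp'}\Big\rceil .
\]

\subsection{A pool of starting points}

A \emph{pool} of length $t$ from $x$ on level $a$ is a trajectory $X_0=x,\dots,X_{t-1}$ of the lazy kernel $\bar P=\frac12(I+P_a)$. This kernel need not mix. Even so, a pool meets exponentially many large subsets of the good part at once.

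\begin{lemma}\label{l:pool}
Let $\mathcal A$ be a finite family of sets, each with $\gamma_a(A)\ge\sigma>0$. Let $x\sim\gamma_a$ and $t\ge\frac{192C_P}{c\sigma}\log\frac{32|\mathcal A|}c$. With probability at least $7/8$, every $A\in\mathcal A$ contains at least a fraction $c\sigma/64$ of the pool.
\end{lemma}

\begin{proof}
Let $h=z_a\gamma_a/\mu_a\in[0,1]$ and $S_j=\sum_{i=j}^{t-1}h(X_i)$. Write $\E_{\rm st}$ for expectation under the stationary chain. For $v>0$ and $j<t$, stationarity gives
\[
c\,\Pj(S_0<v)\le\E_{\rm st}[h(X_0)\one\{S_0<v\}]\le\E_{\rm st}[h(X_j)\one\{S_j<v\}].
\]
The indices with $S_j<v$ form a final segment, so $\sum_jh(X_j)\one\{S_j<v\}\le v$. Summing over $j$ with $v=ct/16$ gives $\Pj(S_0<ct/16)\le1/16$. This event does not depend on $A$.

Fix $A\in\mathcal A$ and let $\psi=\frac h{3C_P}(\frac\sigma2-\one_A)$. For any $F$ with $\gamma_a$-mean $\bar F$, the inequality $F^2\ge\frac12\bar F^2-(F-\bar F)^2$ gives $\gamma_a(\one_AF^2)\ge\frac\sigma2\bar F^2-\Var_{\gamma_a}F$. Hence
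\[
\mu_a(\psi F^2)\le\frac{z_a}{3C_P}\cdot\frac32\Var_{\gamma_a}F\le\langle F,(I-\bar P)F\rangle_{\mu_a}.
\]
So $0\le\langle F,\bar PF\rangle_{\mu_a}\le\mu_a((1-\psi)F^2)\le\mu_a(e^{-\psi}F^2)$. The operator $e^{\psi/2}\bar Pe^{\psi/2}$ therefore has norm at most one, and
\[
\E_{\rm st}\,e^{\sum_i\psi(X_i)}=|\mu_a|^{-1}\big\langle e^{\psi/2},(e^{\psi/2}\bar Pe^{\psi/2})^{t-1}e^{\psi/2}\big\rangle_{\mu_a}\le2 .
\]
Starting from $\gamma_a$ multiplies this bound by at most $1/c$. By Markov's inequality and a union bound, with probability at least $15/16$ every $A$ has $\sum_i\psi(X_i)\le c\sigma t/(192C_P)$. If also $S_0\ge ct/16$, then $\sum_i\one_A(X_i)\ge\sigma S_0/2-c\sigma t/64\ge c\sigma t/64$.
\end{proof}

\subsection{Probing a candidate}

A \emph{profile} on $[a,b]$ is a vector $y=(y_a,\dots,y_b)$ of powers of two with $y_a=1$. It is \emph{$\Gamma$-accurate} if each $y_l$ is within a factor $\Gamma$ of $z_l/z_a$. Profiles $y$ on $[a,b]$ and $y'$ on $[b,b']$ are \emph{joined} by appending the entries $y_by'_l$ for $l>b$. The join of two $\Gamma$-accurate profiles is $\Gamma^2$-accurate.

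Fix a window $[a,a+D]$ with $D\ge1$, normalize $z_a=1$, and set
\[
T'=\frac{24DJ^3C_P}{c\,p'^2},\qquad T=\frac{2^{15}D^2\Gamma^4KC_P}{c^2}+\frac{150T'}c .
\]
Let $y$ be a profile on $[a,b]$, where $b\le a+D$. A \emph{probe} of $y$ from $x$ first makes a $T'$-run of $P_a$ from $x$. From the endpoint, it makes a $T$-run of the tempering chain on $[a,b]$ with $w_a=1$ and $w_l=c/(D\Gamma^2y_l)$ for $l>a$. It reports the numbers
\[
Y_l=\frac{\text{number of visits of the second run to level }l}{(T+1)w_l}
\]
and the position $X^*$ of a uniformly chosen visit of the second run to level $b$, if there is one.

\begin{lemma}\label{l:probe}
Let $x\sim\gamma_a$ and $l\in[a,b]$.
\begin{enumerate}
\item[(i)] For every profile, $\Pj(Y_l>\Gamma z_l/2)\le p/16$.
\item[(ii)] If $y$ is $\Gamma^2$-accurate, then $\Pj(Y_l\ge cz_l/8)\ge p$, and $\Pj(X^*\in A)\ge p'$ whenever $\gamma_b(A)\ge1/2$.
\item[(iii)] For any event determined by the report, its conditional probability given $x$ has variance at most $C_P/(cT')$.
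\end{enumerate}
\end{lemma}

\begin{proof}
Let $R'$ be the kernel of the first run. The second run starts from $\xi=\gamma_aR'\le\mu_a$.

(i) By \eqref{e:occ}, $\E Y_l\le|\mu_l|\le z_l/c$. Apply Markov's inequality.

(ii) For $l>a$ we have $c/(D\Gamma^4)\le w_lz_l\le c/D$. So $|m|\le2/c$, and the test function $F=1$ shows that $s\ge c/2$. Thus Lemma \ref{l:green} applies with $\omega=c/(D\Gamma^4)$. By \eqref{e:smooth},
\[
(\xi(F)-\gamma_a(F))^2\le\mu_a\big((R'F_a-F_a)^2\big)\le T'\cE_a(F_a)\le3T'\cE(F)\le\frac s{25}\|F\|_T^2,
\]
so $\xi$ is close. Lemma \ref{l:green}(iii) with $\lambda=\gamma_l$ gives the first claim, because $\dot\gamma_l\le1/(w_lz_l)$.

Now take $\lambda=\gamma_b(\cdot\mid A)$. The same argument shows that, with probability at least $p$, visits to $A$ contribute at least $cz_b/16$ to $Y_b$. By (i), with probability at least $p/2$ we also have $Y_b\le\Gamma z_b/2$. On that event $X^*\in A$ with conditional probability at least $c/(8\Gamma)$.

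(iii) The conditional probability is $R'\phi(x)$ for some $\phi$ with values in $[0,1]$. Local mixing and \eqref{e:smooth} give $\Var_{\gamma_a}(R'\phi)\le C_P|\mu_a|/T'\le C_P/(cT')$.
\end{proof}

To \emph{refine} a list $\mathcal Y$ of profiles on $[a,b]$ from $x$, probe each $y\in\mathcal Y$ from $x$ a total of $J$ times. For each $l>a$, take the $\lceil pJ/2\rceil$-th largest value of $Y_l$, maximize over $y$, round up to a power of two, and clip. This produces one profile. An empty list produces an arbitrary clipped profile.

\begin{lemma}\label{l:refine}
Suppose that for all $l>a$ the probes of every $y\in\mathcal Y$ satisfy $\Pj(Y_l>\Gamma z_l/2)\le p/8$, and those of some $y\in\mathcal Y$ satisfy $\Pj(Y_l\ge cz_l/8)\ge7p/8$. Then the refined profile is $\Gamma$-accurate except with probability $2|\mathcal Y|De^{-\Omega(pJ)}$.
\end{lemma}

\begin{proof}
By Chernoff bounds, outside an event of this probability each maximum lies in $[cz_l/8,\Gamma z_l/2]$. Rounding at most doubles it, and clipping can only move it towards $z_l$.
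\end{proof}

\subsection{The recursion}

The procedure $\textsc{List}(a,D,x)$ returns at most $J$ clipped profiles on $[a,a+D]$.

If $D=1$, draw a pool from $x$ whose length $t$ is given by Lemma \ref{l:pool} with $|\mathcal A|=1$ and $\sigma=1/(2K)$. Let $Y$ be the maximum of $\mu_{a+1}/\mu_a$ on the pool. Return the profiles $(1,v)$, clipped, where $v$ ranges over the powers of two in $[cY/(8t),32K^2Y/c]$. There are $O(\Lambda)\le J$ of these.

If $D>1$, choose $a=a_0<\dots<a_I=a+D$ with $I=\min\{D,8J^2\}$ and gaps at most $\lceil D/I\rceil$. Draw a pool of length $\lceil C_*C_PDJ^3\Lambda/c\rceil$ from $x$. Let $\mathcal Y_0$ consist of the trivial profile on $[a,a]$. For $i=0,\dots,I-1$:
\begin{enumerate}
\item Probe each $y\in\mathcal Y_i$ from $J$ independent uniform points of the pool. For each resulting $X^*$, call $\textsc{List}(a_i,a_{i+1}-a_i,X^*)$ and join $y$ to every profile returned. This gives a list $\mathcal Y'$ of at most $J^3$ profiles on $[a,a_{i+1}]$.
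\item Refine $\mathcal Y'$ from each of $J$ independent uniform points of the pool. The $J$ results form $\mathcal Y_{i+1}$.
\end{enumerate}
Return $\mathcal Y_I$.

\begin{lemma}\label{l:list}
If $x\sim\gamma_a$, then $\textsc{List}(a,D,x)$ contains a $\Gamma$-accurate profile with probability at least $3/4$. For every $x$, its expected cost is at most $J^{O(1)}KC_PD^2$.
\end{lemma}

\begin{proof}
We use induction on $D$. For $D=1$, the pool meets $O_a$ with probability at least $7/8$, and then $Y\ge cz_{a+1}/(16K^2)$ by Lemma \ref{l:overlap}. Each pool point has law at most $\mu_a$, so $\E Y\le t|\mu_{a+1}|$. Hence $Y\le8tz_{a+1}/c$ with probability at least $7/8$. When both bounds hold, the list contains $z_{a+1}$ rounded up to a power of two.

Let $D>1$. Let $A_i$ be the set of points $x'$ for which $\textsc{List}(a_i,a_{i+1}-a_i,x')$ contains a $\Gamma$-accurate profile with probability at least $1/2$. By induction, $\gamma_{a_i}(A_i)\ge1/2$.

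\emph{Typical points.} Consider any list $\mathcal Y$ of at most $J^3$ profiles on some $[a,a_i]$, with entries in $[2^{-2H},2^{2H}]$. For each of its profiles, consider the events $\{Y_l>\Gamma z_l/2\}$ and $\{Y_l\ge cz_l/8\}$ for $l>a$, and $\{X^*\in A_i\}$ if $i<I$. There are at most $3DJ^3$ events in all. Call a point \emph{typical for $\mathcal Y$} if, for probes from that point, each event has probability within $p'/2$ of its average under $\gamma_a$.

By Lemma \ref{l:probe}(iii), Chebyshev's inequality and the choice of $T'$, the typical set has $\gamma_a$-measure at least $1/2$. These sets are deterministic, and there are $\exp(O(DJ^3\log(2H)))$ of them. By Lemma \ref{l:pool}, with probability at least $7/8$, for every list at least a fraction $p$ of the pool is typical. Fix such a pool. The lists that the procedure builds depend on the pool, but this does not matter, since the property holds for all lists.

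\emph{One step.} Suppose $\mathcal Y_i$ contains a $\Gamma$-accurate $y$. Each of its $J$ trials in step 1 picks a point typical for $\mathcal Y_i$ with probability at least $p$. It then finds $X^*\in A_i$ with probability at least $p'/2$, and the recursive call then succeeds with probability at least $1/2$. So $\mathcal Y'$ contains a $\Gamma^2$-accurate profile except with probability $e^{-Jpp'/4}$.

In that case, since $p'\le p/8$, probes from a point typical for $\mathcal Y'$ satisfy the hypotheses of Lemma \ref{l:refine}. Refining from such a point succeeds with probability at least $1/2$. So $\mathcal Y_{i+1}$ contains a $\Gamma$-accurate profile except with probability $e^{-Jp/2}$. Over all steps the failure probability is at most $16J^2e^{-C_*\Lambda/4}\le1/8$.

\emph{Cost.} Outside its recursive calls, a call uses one pool and $J^{O(1)}$ probes. These cost at most $ED^2$ in expectation, for some $E=J^{O(1)}KC_P$. After enlarging $E$, this bound covers the whole call when $D\le8J^2$. For larger $D$ there are at most $8J^4$ recursive calls, on windows of length at most $D/(4J^2)$. The bound $2ED^2$ follows by induction, since $8J^4\cdot2E\cdot D^2/(16J^4)=ED^2$.
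\end{proof}

\begin{proposition}\label{p:fast}
Let $\omega=c/(2L\Gamma^2)$. At expected cost $J^{O(1)}KC_PL^2$, one can compute weights that are $\omega$-balanced with probability at least $1-\delta/(8M)$.
\end{proposition}

\begin{proof}
Call $\textsc{List}(0,L,x)$ for $\lceil C_*\Lambda\rceil$ independent points $x\sim\gamma_0$. Refine the union of the lists, using a fresh $x\sim\gamma_0$ for every probe. By Lemmas \ref{l:list}, \ref{l:probe} and \ref{l:refine}, the result $y$ is $\Gamma$-accurate with the stated probability. Set $w_0=1$ and $w_l=c/(2L\Gamma y_l)$ for $l\ge1$. Then $w_lz_l\ge\omega$. By \eqref{e:occ}, $p_l\le w_l|\mu_l|\le1/(2L)$ for $l\ge1$, so $p_0\ge1/2$.
\end{proof}

\section{Proof of Main Theorem}\label{s:proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Apply Proposition \ref{p:weights} or Proposition \ref{p:fast} to the useful ladders, and Lemma \ref{l:slow} to all ladders. With probability at least $1-\delta/4$, the standing assumptions of Appendix \ref{s:gap} hold. Lemma \ref{l:mix} then bounds the error of a sampling phase that is not stopped early. It remains to bound the cost and the probability of stopping.

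The total length of $N$ independent geometric runs with means at most $T$, where $T\ge1$, is $O(T(N+\log(1/\delta')))$ except with probability $\delta'$. The initial ascent succeeds within $O(\log(1/\epsilon))$ attempts except with probability $\epsilon/4$. So, except with probability $\epsilon/2$, the sampling phase costs
\begin{equation}\label{e:cost}
O\Big(\frac{MT_\omega}{c_0}\log\frac M{c_0\epsilon}\Big).
\end{equation}
Stopping at this bound adds at most $\epsilon/2$ to the error.

In case (a), $T_\omega=O(L^2KC_P\Lambda/(cc_0))$, and \eqref{e:cost} is the stated bound. Learning uses $O(Mnr)=O(ML\Lambda^2/c_0)$ runs of mean $T_\omega$. It therefore costs $O(L\mathcal T\Lambda^3)$ except with probability $\delta/2$.

In case (b), $T_\omega=O(L^2KC_P(cc_0)^{-O(1)})$. Proposition \ref{p:fast} bounds the expected learning cost per ladder, and Algorithm \ref{alg:slow} adds $O(\Lambda)$ batches. The cost is dominated by a sum of independent geometric variables, one for each run in the full recursion tree and in these batches. Such a sum is at most $O(\log(1/\delta))$ times its mean, except with probability $\delta/2$. This gives the stated bounds.
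\end{proof}

\section{General Setting}\label{s:settings}

\subsection{The hypotheses of Lee and Santana-Gijzen}\label{s:source}

We recall the parts of \cite[Assumptions 1.1 and 3.1]{LS25} that we need. The target is $\pi=\sum_{k\le M}\alpha_k\pi_k$. Write $\bar\pi_{l,k}=\pi\,q_{\beta_l}(\cdot-x_k)$ and $Z_{l,k}\pi_{l,k}=\alpha_k\pi_k\,q_{\beta_l}(\cdot-x_k)$, where $\pi_{l,k}$ is a probability measure and $q_{\beta_L}=1$.
\begin{itemize}
\item $Z_{l,k}\ge c_{tilt}|\bar\pi_{l,k}|$.
\item Each distribution has an associated Markov process. The Dirichlet form of a mixture is at least the corresponding mixture of Dirichlet forms. Each $\pi_{l,k}$ has Poincar\'e constant at most $C_P$, where we may take $C_P\ge1$.
\item There are teleportation maps $g_{jk}=g_{kj}^{-1}$. Both $\chi^2(\pi_{l+1,k}\|\pi_{l,k})$ and $\chi^2((g_{jk}^{-1})_\#\pi_{1,k}\|\pi_{1,j})$ are at most $K_\chi-2$.
\item Weights $w_{1,k}$ are given for which the numbers $a_k=w_{1,k}Z_{1,k}$ agree within a factor $C_1\le8U^2/c_{tilt}^3$. Normalize $\sum_ka_k=1$ and let $\gamma=\sum_ka_k\pi_{1,k}$. The initial distribution satisfies $\nu_0\le U\gamma$.
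\end{itemize}

\begin{proof}[Proof of Corollary \ref{c:source}]
Let $\mu_0=\sum_kw_{1,k}\bar\pi_{1,k}$, $\nu=\nu_0$ and $\iota_k=\mathrm{id}$. Ladder $k$ is $\mu_0,\mu_0,\bar\pi_{1,k},\dots,\bar\pi_{L,k}$, so its top level has index $L+1$. With $c_0=c_{tilt}/U$, its good parts are
\[
c_0|\mu_0|\nu_0,\quad\gamma,\quad Z_{1,k}\pi_{1,k},\quad\dots,\quad Z_{L,k}\pi_{L,k}.
\]
Since $|\mu_0|\le1/c_{tilt}$, we have $c_0|\mu_0|\nu_0\le\gamma\le\mu_0$. Items 1 and 2 of Assumption \ref{a:main} hold with $\eta=0$ and $c=c_{tilt}$.

For probability measures, Cauchy--Schwarz gives $|\lambda\wedge\lambda'|\ge\int\frac{\lambda\lambda'}{\lambda+\lambda'}\ge\frac1{2+\chi^2(\lambda'\|\lambda)}$, as in \cite[Appendix G]{LS25}. The first two overlaps are at least $1/U$ and $a_k\ge1/(MC_1)$. So item 4 holds with $K=\max\{U,MC_1,K_\chi\}$.

For $\bar\pi_{l,k}$ we use the kernel $e^{\mathcal L}$ that runs its process for one unit of time. We have $I-e^{\mathcal L}\succeq I-(I-\mathcal L)^{-1}$, and the proof of \eqref{e:res} applies to this resolvent with $T=1$. Together with decomposability, this gives item 3 on these levels, including the top, with constant $2C_P$.

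For $\mu_0$ we use an equal mixture of its unit-time kernel and a Metropolis teleportation along $g_{jk}$, with $(j,k)$ uniform. Let $\cE_0$ be the resulting form and $V(f)=\sum_ka_k\Var_{\pi_{1,k}}f$. As above, $V\le4C_P\cE_0$. Also
\[
\cE_0(f)\ge\frac1{4M^2}\sum_{j,k}e_{jk},\qquad e_{jk}=\int(f\circ g_{jk}-f)^2\,d\big(\mu_0\wedge(g_{jk}^{-1})_\#\mu_0\big).
\]
Compare means through the overlap of $\pi_{1,j}$ and $(g_{jk}^{-1})_\#\pi_{1,k}$, as in Lemma \ref{l:green}(i). Since $a_ja_k\le\min\{a_j,a_k\}$, we get
\[
a_ja_k(\pi_{1,j}(f)-\pi_{1,k}(f))^2\le3K_\chi\big[a_ja_k(\Var_{\pi_{1,j}}f+\Var_{\pi_{1,k}}f)+e_{jk}\big].
\]
The variance $\Var_\gamma f$ equals $V(f)$ plus half the sum of the left sides. Hence $\Var_\gamma f\le(16K_\chi C_P+6K_\chi M^2)\cE_0(f)$. The quantity $\min_t\int(f-t)^2d\mu$ is monotone in $\mu$, so the same bound holds for $c_0|\mu_0|\Var_{\nu_0}f$. This proves item 3, and Theorem \ref{t:main}(a) applies.
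\end{proof}

\subsection{Tempering on $\mathbb R^d$}

We use two known facts. First, if $\gamma\propto e^{-V}$ with $\nabla^2V\succeq aI$, then $\Var_\gamma f\le a^{-1}\gamma(\|\nabla f\|^2)$ and $\operatorname{KL}(\lambda\|\gamma)\le\frac1{2a}\lambda(\|\nabla\log(\lambda/\gamma)\|^2)$ \cite{BGL14}. Integration by parts also gives $\gamma(\|x-x^*\|^2)\le d/a$, where $x^*$ is the mode. Second, if in addition $\nabla^2V\preceq bI$, random walk Metropolis with increments $N(0,I/(bd))$ has spectral gap $\Omega(a/(bd))$ \cite[Theorem 1]{ALPW24}.

\begin{proof}[Proof of Proposition \ref{p:gauss}]
Let $1+\beta_l=(1+\frac1{4\sqrt d})^{L-l}$, with $L$ least such that $\beta_1\ge4\kappa d$. Then $L=O(\sqrt d\log(2\kappa d))$. Take $\mu_0=\nu=N(0,I/\beta_1)$ and $\iota_k(y)=y+x_k$, and let the root kernel draw a fresh sample. The good part on level $l\ge1$ is $e^{-f_k}q_{\beta_l}(\cdot-x_k)$. Items 1 and 2 of Assumption \ref{a:main} hold with $c_0=1$ and $\eta=0$.

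On level $l$ use random walk Metropolis with increment density $\varphi=N(0,I/((\kappa+\beta_l)d))$. Its form $\frac12\iint\min\{\mu(x),\mu(x')\}\varphi(x-x')(f(x)-f(x'))^2\,dx\,dx'$ is superadditive in $\mu$. So item 3 holds with $C_P=O(\kappa d)$.

For the overlap, fix $k$ and let $\gamma_\beta\propto e^{-f_k-\beta h}$ with $h=\|x-x_k\|^2/2$. Its mode is within $\sqrt d/(1+\beta)$ of $x_k$. So $\gamma_\beta(\|x-x_k\|^2)\le4d/(1+\beta)$ and $\Var_{\gamma_\beta}h\le4d/(1+\beta)^2$. In this exponential family, the KL divergence between adjacent levels is at most
\[
\tfrac12(\beta_l-\beta_{l+1})^2\sup_{\beta\ge\beta_{l+1}}\Var_{\gamma_\beta}h\le\tfrac18 .
\]
At the root,
\[
\operatorname{KL}(\gamma_{0,k}\|\gamma_{\beta_1})\le\frac1{2\beta_1}\gamma_{0,k}(\|\nabla f_k\|^2)\le\frac d{\beta_1}+\frac{\kappa^2d}{\beta_1^2}\le\frac5{16}.
\]
Pinsker's inequality gives item 4 with $K=2$. Now apply Theorem \ref{t:main}(a).
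\end{proof}

\section{Proof of the Lower Bound}\label{s:lower}

The ladders come in pairs, and one hidden pair carries most of the target. Its advantage builds up slowly over the levels. It can be seen only in the frequency of rare visits to the sets where consecutive levels meet.

\begin{proof}[Proof of Theorem \ref{t:lower}]
\emph{The instances.} Let $m=M/2$ and $\Omega=\mathbb Z_m\times\mathbb Z_2\times\mathbb Z_{3L-2}\times\mathbb Z_N$. Ladders are indexed by $k\in\mathbb Z_m\times\mathbb Z_2$, with $x_k=(k,0,0)$ and $\iota_k(y)=y+x_k$. The first coordinate is the \emph{block}, and the two ladders in a block are partners. The third coordinate is the \emph{type}, one of $\mathsf G_0$ and $\mathsf G_l,\mathsf H_l,\mathsf B_l$ for $1\le l<L$. The fourth coordinate is a label.

Choose a rational $\varrho$ with $9m\le\varrho^{L-1}\le18m$. The bound on $L$ gives $1<\varrho\le2$. Fix a hidden block $j\in\mathbb Z_m$. Each ladder has one \emph{cell} of each type, given by a set of labels. A cell with index $l$ has size $n\varrho^l$ in block $j$ and size $n$ in the other blocks, where $n$ makes these numbers integers. The $\mathsf G_0$ cells use one fixed set of labels. All other label sets are independent and uniformly random.

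Let $\mu_0=\nu$ be uniform on the $\mathsf G_0$ cell of ladder $0$, with the root kernel drawing a fresh sample. Let $\tilde\pi$ equal $1$ on the $\mathsf G_{L-1}$ cells, a small $\zeta>0$ on the other cells, and $0$ elsewhere. Component $\alpha_k\pi_k$ is the restriction of $\pi$ to the $\mathsf G$ and $\mathsf H$ cells of ladder $k$ and the $\mathsf B$ cells of its partner.

Put $\rho=8c/K\le c$. For $1\le l<L$, choose $q_l$ as a function of the first three coordinates so that $\mu_{l,k}=\tilde\pi\,q_l(\cdot-x_k)$ has density
\[
\rho\ \text{ on }\mathsf G_{l-1}\cup\mathsf G_l,\qquad2c\ \text{ on }\mathsf H_l,\qquad1\ \text{ on }\mathsf B_l
\]
in ladder $k$, and vanishes elsewhere. The function $q_l$ does not depend on $j$ or on the label sets. The good part is $Z\alpha_k\pi_k\,q_l(\cdot-x_k)$, which is $\mu_{l,k}$ with $\mathsf B_l$ removed.

On levels $l\ge1$, the kernel for a measure $\mu$ does the following. With probability $1/C_P$ it redraws the point from $\mu$ conditioned on the current block, if that block has positive mass. Otherwise it stays put.

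\emph{The assumption holds.} As $\zeta\to0$, each $\alpha_k$ tends to a limit above $1/(19M)$, and the mass of block $j$ tends to a limit above $9/10$. For $1\le l<L$ the good part has share at least $2c/(1+4c)\ge c$. Each $\mathsf G$ cell of the level has share at least $(\rho/2)/(4c)=1/K$ of the good part. Consecutive good parts are uniform on a common $\mathsf G$ cell, and $\gamma_{0,k}(\mathsf G_0)=1$ and $\pi_k(\mathsf G_{L-1})\to1$. This gives the overlap condition.

The Dirichlet form of the kernel is $C_P^{-1}\sum_{\text{blocks }B}\min_t\int_B(f-t)^2d\mu$. It is superadditive in $\mu$, and each good part lies in one block. This gives local mixing, including at the top.

\emph{What the algorithm sees.} Fix a cost bound $Q$ and let $\zeta\to0$, $n\to\infty$ and $N/n\to\infty$. Up to $o(1)$ in total variation, uniformly over algorithms of cost $Q$, the oracle behaves as follows.
\begin{itemize}
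\item A point drawn from a random cell has a fresh uniform label.
\item An evaluation finds a point of a random cell only if that point was drawn before.
\item A redraw at the top gives a point of $\mathsf G_{L-1}$ in a uniformly chosen ladder of the block.
\end{itemize}
Let $\Pj_j$ be the law of the interaction with this idealized oracle. It depends on $j$ only through the types of points redrawn on levels $1\le l<L$. The types $(\mathsf G_{l-1},\mathsf G_l,\mathsf H_l,\mathsf B_l)$ have probabilities proportional to $(\rho/\varrho,\rho,2c,1)$ in block $j$, and to $(\rho,\rho,2c,1)$ elsewhere. Let $\Pj_\varnothing$ be the law when all blocks use the second vector.

The two type distributions are joined by an exponential family whose statistic, the indicator of $\mathsf G_{l-1}$, has variance at most $\rho$. So their KL divergence is at most $\frac12\rho\log^2\varrho$. A kernel step in block $j$ therefore contributes at most $\Delta=\rho\log^2\varrho/(2C_P)$ to $\operatorname{KL}(\Pj_\varnothing\|\Pj_j)$, and other operations contribute nothing. By the chain rule, $\sum_j\operatorname{KL}(\Pj_\varnothing\|\Pj_j)\le Q\Delta$.

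A correct algorithm outputs a point of the hidden block with probability at least $4/5$. By Pinsker's inequality and concavity,
\[
\frac45-o(1)\le\frac1m\sum_j\Pj_j(\text{output in block }j)\le\frac1m+\sqrt{\frac{Q\Delta}{2m}} .
\]
Since $m\ge2$, we get $Q\ge0.18\,m/\Delta$. Substituting $\rho=8c/K$ and $\log\varrho\le\log(9M)/(L-1)$ completes the proof.
\end{proof}

\end{document}
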